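# A short proof of almost optimal adaptive control for discrete time Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Pasik-Duncan and Stettner showed that testing finitely many controls, and then keeping the one with the least observed cost, is almost optimal with probability exponentially close to 1. Their theorem assumes a compact parameter set, Feller continuity, a Lyapunov condition, unique invariant measures that depend continuously on the parameter, and a finite family of almost optimal continuous controls with a recurrent compact set. A short proof is given under the same assumptions. The deviation estimate, which is uniform in the parameter, is obtained by conditioning on the deviation and applying Jensen's inequality. It requires no rate functional and no covering argument.

## 1. Introduction

Let $(x_n,\ n\in\mathbb N)$ be a controlled Markov process on a locally compact separable metric space $E$, with transition operator $P^{\alpha,v_n}(x_n,\cdot)$. The control $v_n$ takes values in a metric space $U$ and may depend on $x_0,\dots,x_n$. The parameter $\alpha$ lies in a compact metric space $A$, and its true value $\alpha^0$ is unknown. For a bounded continuous function $c$ on $E\times U$, the cost to be minimized is
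$$J^\alpha((v_i))=\limsup_{n\to\infty}n^{-1}\sum_{i=0}^{n-1}c(x_i,v_i).\tag{1}$$

The main result of Duncan, Pasik-Duncan and Stettner [5, Theorem 7] gives an adaptive strategy that uses a single control function from some time on and is almost optimal with high probability. Its substance is an exponential estimate for the running cost that is uniform in $\alpha$ [5, Theorem 3].

In [5] this estimate is reached through the theory of Donsker and Varadhan [4]. An upper bound for compact sets of measures is proved by a truncation and two coverings, and is extended to closed sets by exponential tightness. The rate functional is then bounded away from zero, using the compactness of its level sets and a description of its zeros. A covering of $A$ completes the argument.

Here these steps are replaced by one inequality and one passage to a subsequence. The classical argument of Krylov and Bogolyubov shows that limits of mean empirical distributions are invariant. This remains true after conditioning on events whose probabilities are not exponentially small. A deviation from the invariant mean therefore cannot be such an event. The same inequality gives both tightness and invariance, and uniformity comes from letting $\alpha$ vary along the sequence.

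The ingredients have well known sources. The martingale in Lemma 1, the Lyapunov condition and the characterization of invariance by (7) come from [4]. Conditioning on a rare event and studying the resulting mean distribution is an idea of Csiszár [3]. Schroeder [8] developed his approach for Markov processes on a compact space, and related entropy arguments appear in [7]. The pattern of proving tightness and then identifying the limit is that of Dupuis and Ellis [6], who start from a relative entropy representation.

Two other short arguments should be mentioned. For a single operator on a compact space, Benoist and Quint [1, Section 3.1] combine a compactness argument with a martingale decomposition and a concentration inequality. Cerf [2] uses the minimax theorem to obtain a bound for convex sets, with an infimum over the initial state. The proof below needs no entropy, concentration inequality or minimax theorem, and it treats the parameter and the noncompact space together.

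The uniform estimate is proved in Section 2 and the control theorem in Section 3. These two sections form the complete proof. Section 4 contains an example on the dependence of the constants on $\alpha^0$. Section 5 recovers Theorems 1 and 2 of [5], although they are no longer needed. The results of [5] on pairs of states and on particular models are not considered.

The following notation is used:

- $C(E)$ is the set of bounded continuous real functions on $E$;
- $\mathcal P(E)$ is the set of Borel probability measures on $E$, with the weak topology, and $\nu(f)=\int f\,d\nu$;
- $\mathbb P^\alpha_x$ and $\mathbb E^\alpha_x$ are probability and expectation for parameter $\alpha$ and initial state $x$;
- $S_n=n^{-1}\sum_{i=0}^{n-1}\delta_{x_i}$ is the empirical distribution, and $\chi_B$ is the indicator of $B$.

## 2. Uniform deviations of empirical averages

In this section there is no control, and the transition operator is $P^\alpha$. Three assumptions are imposed.

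**(B1)** For each $f\in C(E)$, the function $(\alpha,x)\mapsto P^\alpha f(x)$ is continuous.

**(B2)** There is a continuous function $(\alpha,x)\mapsto\psi_\alpha(x)\ge1$ such that $\sup_\alpha P^\alpha\psi_\alpha$ is bounded on compact sets. For each $m>0$ there is a compact set $K_m$ outside which $\psi_\alpha\ge mP^\alpha\psi_\alpha$ for all $\alpha$.

**(B3)** Each $P^\alpha$ has exactly one invariant probability measure $\pi_\alpha$, and $\alpha\mapsto\pi_\alpha$ is weakly continuous.

These are the assumptions of [5], except that the sublevel sets of $\inf_\alpha\psi_\alpha/P^\alpha\psi_\alpha$ need only be relatively compact.

Put $V_\alpha=\log(\psi_\alpha/P^\alpha\psi_\alpha)$. Choose $b\ge0$ such that $P^\alpha\psi_\alpha\le e^b$ on $K_1$ for all $\alpha$. Then $V_\alpha\ge-b$ on $E$ and $V_\alpha\ge\log m$ outside $K_m$. Hence
$$\nu(E\setminus K_m)\le\frac{\nu(V_\alpha)+b}{\log m}\qquad\text{for }\nu\in\mathcal P(E),\ \alpha\in A,\ m>1.\tag{2}$$

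**Lemma 1.** *Let $f\ge1$ be a Borel function such that $P^\alpha f$ is finite and $g=\log(f/P^\alpha f)$ is bounded below. If $\mathbb P^\alpha_x(B)>0$ and $\nu(\cdot)=\mathbb E^\alpha_x[S_n(\cdot)\mid B]$, then*
$$\nu(g)\le\frac1n\log\frac{f(x)}{\mathbb P^\alpha_x(B)}.\tag{3}$$

*Proof.* Since $e^gP^\alpha f=f$, the sequence $M_n=f(x_n)\exp\sum_{i<n}g(x_i)$ is a martingale with $M_0=f(x)$. Jensen's inequality and $f\ge1$ give
$$\mathbb P^\alpha_x(B)\,e^{n\nu(g)}\le\mathbb E^\alpha_x\big[\chi_B\,e^{nS_n(g)}\big]\le\mathbb E^\alpha_xM_n=f(x).\qquad\blacksquare$$

The next statement is Theorem 3 of [5].

**Theorem 1.** *Assume (B1)–(B3). For $\delta>0$, $c\in C(E)$ and a compact set $W\subset E$, there are $p>0$ and $N$ such that for $n\ge N$,*
$$\sup_{\alpha\in A}\,\sup_{x\in W}\mathbb P^\alpha_x\{|S_n(c)-\pi_\alpha(c)|\ge\delta\}\le e^{-np}.\tag{4}$$

*Proof.* Suppose that the assertion fails. For each $k$ there are then $n_k\ge k$, $\alpha_k\in A$ and $z_k\in W$ for which the probability in (4) exceeds $e^{-n_k/k}$. After passing to a subsequence, and replacing $c$ by $-c$ if necessary, we have $\alpha_k\to\alpha$, and the events
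$$B_k=\{S_{n_k}(c)\ge\pi_{\alpha_k}(c)+\delta\}$$
satisfy
$$n_k^{-1}\log\mathbb P^{\alpha_k}_{z_k}(B_k)\to0.\tag{5}$$
Let $\nu_k(\cdot)=\mathbb E^{\alpha_k}_{z_k}[S_{n_k}(\cdot)\mid B_k]$. By the definition of $B_k$,
$$\nu_k(c)\ge\pi_{\alpha_k}(c)+\delta.\tag{6}$$

First apply Lemma 1 with $f=\psi_{\alpha_k}$. Since $\psi$ is bounded on $A\times W$, (5) shows that $\sup_k\nu_k(V_{\alpha_k})<\infty$. By (2) the sequence $(\nu_k)$ is tight. By Prokhorov's theorem it may be assumed to converge to some $\nu\in\mathcal P(E)$.

Next apply Lemma 1 with a fixed $f\in C(E)$, $f\ge1$. The functions $\log(f/P^{\alpha_k}f)$ are uniformly bounded. By (B1) they converge uniformly on compact sets to $\log(f/P^\alpha f)\in C(E)$. Tightness, (3) and (5) therefore give
$$\nu\Big(\log\frac f{P^\alpha f}\Big)=\lim_{k\to\infty}\nu_k\Big(\log\frac f{P^{\alpha_k}f}\Big)\le0.\tag{7}$$

Take $f=1+th$, where $t>0$, $h\in C(E)$ and $0\le h\le1$. Dividing (7) by $t$ and letting $t\downarrow0$ yields $\nu(h)\le\nu(P^\alpha h)$, by bounded convergence. The same inequality for $1-h$ gives equality. Thus $\nu$ is invariant for $P^\alpha$, so $\nu=\pi_\alpha$. But (6) and (B3) give $\nu(c)\ge\pi_\alpha(c)+\delta$, a contradiction. $\blacksquare$

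## 3. Adaptive control based on observed costs

For the controlled process the assumptions of [5] are as follows. When $u:E\to U$, the operator $P^{\alpha,u(x)}(x,\cdot)$ is denoted by $P^{\alpha,u}$, and the law of the corresponding process by $\mathbb P_x^{\alpha,u}$.

**(A1)** For each $f\in C(E)$, the function $(\alpha,v,x)\mapsto P^{\alpha,v}f(x)$ is continuous.

**(A2)** There is a continuous function $(\alpha,x)\mapsto\psi_\alpha(x)\ge1$ such that $\sup_{\alpha,v}P^{\alpha,v}\psi_\alpha$ is bounded on compact sets, and $\{x:\inf_{\alpha,v}\psi_\alpha(x)/P^{\alpha,v}\psi_\alpha(x)\le m\}$ is compact for each $m>0$.

**(A3)** For each continuous $u:E\to U$, the operator $P^{\alpha,u}$ has exactly one invariant probability measure $\pi^u_\alpha$, and $\alpha\mapsto\pi^u_\alpha$ is weakly continuous.

**(A4)** The optimal value of (1) is almost surely equal to the optimal expected average cost $\lambda(\alpha)$. For each $\varepsilon>0$ there is a finite class $\mathcal U(\varepsilon)=\{u_1,\dots,u_r\}$ of continuous control functions that contains, for every $\alpha$, an *$\varepsilon$-optimal* one, that is, one with cost at most $\lambda(\alpha)+\varepsilon$. Some compact set $W$ is positive recurrent under every member of the class.

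Recurrence is used only to ensure that the hitting times of $W$ are almost surely finite.

Fix $\varepsilon$, $\mathcal U(\varepsilon)$ and $W$, and put
$$c_q(x)=c(x,u_q(x)),\qquad\gamma_q(\alpha)=\pi^{u_q}_\alpha(c_q).$$
Let $T(\tau)$ be the first time $i\ge\tau$ at which $x_i\in W$. For a test length $n$ and $q=1,\dots,r$, define
$$T_0=T(0),\qquad T_q=T(T_{q-1}+n),\qquad Y_q=n^{-1}\sum_{i=T_{q-1}}^{T_{q-1}+n-1}c_q(x_i).$$
The strategy $(\hat v_i)$ of [5] applies $u_1$ before $T_1$ and $u_q$ for $T_{q-1}\le i<T_q$. From time $T_r$ on it applies $u_\kappa$, where $\kappa$ is the first index that minimizes $Y_q$.

**Theorem 2.** *Assume (A1)–(A4), and fix $\varepsilon>0$ and the class $\mathcal U(\varepsilon)$.*

(i) *For each $\delta>0$ there are $p>0$ and $N$ such that for $n\ge N$,*
$$\max_{q\le r}\,\sup_{\alpha\in A}\,\sup_{x\in W}\mathbb P^{\alpha,u_q}_x\{|S_n(c_q)-\gamma_q(\alpha)|\ge\delta\}\le e^{-np}\tag{8}$$
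*and*
$$\inf_{\alpha\in A}\,\inf_{x\in E}\mathbb P^\alpha_x\{J^\alpha((\hat v_i))\le\lambda(\alpha)+\varepsilon+2\delta\}\ge(1-e^{-np})^r.\tag{9}$$

(ii) *For each true parameter $\alpha^0$ there are $p>0$ and $N$, which may depend on $\alpha^0$, with the following property. For $n\ge N$, (8) holds with $\delta=\varepsilon$, and from every initial state $(\hat v_i)$ is $\varepsilon$-optimal with probability at least $(1-e^{-np})^r$.*

*Proof.* By (A1)–(A3), each of the $r$ families $(P^{\alpha,u_q},\ \alpha\in A)$ satisfies (B1)–(B3). Hence Theorem 1 gives (8).

Theorem 1 for the compact set $\{x\}$ and the Borel–Cantelli lemma show that $S_n(c_q)\to\gamma_q(\alpha)$ almost surely under $u_q$, from every state $x$. So the cost of $u_q$, pathwise or expected, is $\gamma_q(\alpha)$. By (A4) and the strong Markov property at $T_r$,
$$\min_q\gamma_q(\alpha)\le\lambda(\alpha)+\varepsilon,\qquad J^\alpha((\hat v_i))=\gamma_\kappa(\alpha)\quad\text{a.s.}\tag{10}$$

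The event $G_q=\{|Y_q-\gamma_q(\alpha)|<\delta\}$ is determined by time $T_q$. Since $x_{T_{q-1}}\in W$, its conditional probability given the history up to $T_{q-1}$ is at least $1-e^{-np}$, by (8). Hence $G_1\cap\dots\cap G_r$ has probability at least $(1-e^{-np})^r$. On this event,
$$\gamma_\kappa(\alpha)<Y_\kappa+\delta=\min_qY_q+\delta<\min_q\gamma_q(\alpha)+2\delta.\tag{11}$$
Together with (10), this proves (9).

For (ii), choose $0<\delta\le\varepsilon$ such that distinct values among $\gamma_1(\alpha^0),\dots,\gamma_r(\alpha^0)$ differ by at least $2\delta$. Then (8) for $\delta$ implies (8) for $\varepsilon$, and (11) forces $\gamma_\kappa(\alpha^0)=\min_q\gamma_q(\alpha^0)$. The assertion follows from (10). $\blacksquare$

**Remark 1.** Part (ii) is the statement of Theorem 7 of [5]. The proof given there ends with $3\varepsilon$-optimality for constants independent of the parameter, which is part (i) with $\delta=\varepsilon$. For $\varepsilon$-optimality with constants independent of the parameter, apply part (i) to the class $\mathcal U(\varepsilon/2)$ with $\delta=\varepsilon/4$.

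## 4. An example

For an arbitrary class $\mathcal U(\varepsilon)$, the dependence on $\alpha^0$ in Theorem 2(ii) cannot be removed. Let $E=W=\{0,1\}$, $U=\{-1,0,1\}$ and $A=[-a,a]$ with $a=\min(\varepsilon,1/4)$. Put
$$P^{\alpha,v}(x,\{1\})=\tfrac12+\alpha v,\qquad c(x,v)=x+\varepsilon|v|.$$
By the strong law for bounded martingale differences, every strategy almost surely has cost
$$\tfrac12+\limsup_{n\to\infty}n^{-1}\sum_{i<n}(\alpha v_i+\varepsilon|v_i|).$$
Thus $v\equiv0$ is optimal, $\lambda(\alpha)=1/2$, and (A1)–(A4) hold with $\psi\equiv1$.

The controls $u_1\equiv1$ and $u_2\equiv-1$ form an admissible class $\mathcal U(\varepsilon)$. Of these two, only $u_1$ is $\varepsilon$-optimal for $\alpha<0$, and only $u_2$ for $\alpha>0$. For fixed $n$, the probability $\mathbb P^\alpha_x\{\kappa=1\}$ is a polynomial in $\alpha$. Letting $\alpha\to0$ from both sides shows that the infimum over $\alpha$ of the probability of $\varepsilon$-optimality is at most $1/2$ for every $n$.

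## 5. The upper bound with the rate functional

The proof of Theorem 1 does not identify $p$. For completeness, the bounds of [5, Theorems 1 and 2] are now derived from Lemma 1. The argument is the usual covering argument of [4], and no novelty is claimed for it. In the setting of Section 2, let
$$I^\alpha(\nu)=\sup\{\nu(\log(f/P^\alpha f)):f\in C(E),\ f\ge1\}.$$

**Theorem 3.** *Assume (B1), and let $A_1\subset A$ and $C\subset\mathcal P(E)$ be closed. Suppose that either* (a) *$C$ is compact and $W=E$, or* (b) *(B2) holds and $W\subset E$ is compact. Then*
$$\limsup_{n\to\infty}n^{-1}\sup_{\alpha\in A_1}\sup_{x\in W}\log\mathbb P^\alpha_x\{S_n\in C\}\le-\inf_{\alpha\in A_1}\inf_{\nu\in C}I^\alpha(\nu).\tag{12}$$

*Proof.* Fix a real number $s$ below the double infimum. In case (a) let $D=C$. In case (b) let $D$ be the closure of $\{\nu\in C:\nu(V_\alpha)\le s\text{ for some }\alpha\}$, which is a compact subset of $C$ by (2).

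For $f\in C(E)$ with $f\ge1$, the function $(\alpha,\nu)\mapsto\nu(\log(f/P^\alpha f))$ is continuous. This follows as in (7), because weakly convergent sequences in $\mathcal P(E)$ are tight. The open sets on which these functions exceed $s$ cover $A_1\times D$. Choose $f_1,\dots,f_l$ that give a finite subcover.

If $\alpha\in A_1$ and $S_n\in C$, then $S_n(\log(f/P^\alpha f))>s$ for some $f\in\{f_1,\dots,f_l\}$ or, in case (b), for $f=\psi_\alpha$. By Lemma 1 each of these events has probability at most $f(x)e^{-ns}$. The factors $f(x)$ are bounded uniformly in $\alpha\in A_1$ and $x\in W$. The left side of (12) is therefore at most $-s$, and letting $s$ increase to the double infimum proves (12). $\blacksquare$
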